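\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[4]

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A Short Convergence Proof for Distributed Learning with Graph-Attention-Based Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the GATTA algorithm of Tian, Zhang, Yang, Jin and Dai, the agents of a network take several stochastic gradient steps and then average only the shared part of their models with their neighbors. The original non-convex convergence analysis rests on thirteen lemmas. We give a self-contained proof with two short ones. Local drift and network disagreement are measured by a single error, which is bounded by a small multiple of itself plus explicit terms. We also show that the original inequality is false as printed on very large, very well connected networks, because a second-order heterogeneity term is missing. Our theorem covers the whole original range of parameters. It includes this term where needed, and the term cannot be reduced by more than a constant factor. The printed inequality follows with its printed constants in particular for all networks of at most $192$ agents, and the $\mathcal{O}(1/\sqrt{K})$ rate follows in every case.
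\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, partial personalization, local SGD, non-convex optimization.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
When agents with different data distributions learn together, one common model may serve none of them well. A remedy is to share part of the model and keep the rest personal. Tian \emph{et al.}~\cite{Tian} proposed such a method for networks without a server, called GATTA, in which the personal layer is formed by graph attention. Their main theorem \cite[Theorem~1]{Tian} bounds the expected squared gradient over $K$ communication rounds. Its proof treats three parameter blocks separately, and also separates the drift within a round from the disagreement between agents. With the supplement it uses thirteen lemmas and a further argument adapted from~\cite{Li}.

The closest earlier analysis is that of Li \emph{et al.}~\cite{Li} for decentralized stochastic gradient descent (SGD) with local steps. It introduced the network constants used in~\cite{Tian} and here, and it controls the disagreement through a chain of five lemmas. Koloskova \emph{et al.}~\cite{Koloskova} covered changing topologies by coupling a descent inequality with a recursion for the consensus distance, a scheme refined recently in~\cite{Takezawa}. These works have no personal parameters. Larsson and Michelusi~\cite{Larsson} gave an elementary treatment by contraction mappings, which needs strong convexity. Partially personalized models were analyzed with a server in \cite{Pillutla,Chen}, and without a server, for alternating block updates, in~\cite{Shi}.

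We compare every gradient computed in a round with the gradient at one reference point, namely the state at the start of that round with its shared block averaged. The distance to this point is a fixed linear function of the past stochastic gradients. We split those gradients into reference gradient, error and noise \emph{before} taking norms, and use one norm for the whole trajectory. The error then appears on both sides of a triangle inequality and can be solved for. No drift lemma, consensus lemma, bound on the gradients at the local iterates, or recursive inequality is needed.

The ingredients have precedents. Describing partial agreement by an orthogonal projection follows Nassif \emph{et al.}~\cite{Nassif}. Descent from the start of a round is standard for federated averaging \cite{Karimireddy,Yang}. Unrolling the mixing steps, and the weighted Cauchy--Schwarz inequality that produces the network constants, come from~\cite{Li}. Solving for a trajectory norm is the small-gain argument, used in distributed optimization by Nedi\'c \emph{et al.}~\cite{Nedic}; see also the self-bounding argument in~\cite{Patel}. The bias of local gradient steps behind our counterexample is known as well \cite{Pathak,Mangold}.

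This paper contributes the following.
\begin{itemize}
\item We reduce the convergence analysis of GATTA to one descent inequality and one error estimate, both proved from first principles. The result allows larger learning rates than \cite{Tian} and controls a stronger measure of stationarity.
\item We show that \cite[Theorem~1]{Tian} is false in the generality in which it is printed. We prove it unchanged under an explicit condition on the parameters, and with one additional term otherwise. A one-dimensional example shows that a term of this order is necessary.
\end{itemize}

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}
\subsection{System Model}
Agent $i\in\{1,\dots,N\}$ holds parameters $\bm v_i=(\bm w_{i,g},\bm w_{i,lu},\bm\beta_i)$. The block $\bm w_{i,g}$ is shared. The local-update block $\bm w_{i,lu}$ and the attention block $\bm\beta_i$ are personal. We write $\nabla_g$ and $\nabla_{ns}$ for the gradients in the shared block and in the two personal blocks. For a network state $V=(\bm v_1,\dots,\bm v_N)$, the objective is
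\begin{equation*}
F(V)=\frac1N\sum\nolimits_i f_i(\bm v_i),
\end{equation*}
with optimal value $F_*>-\infty$. As in the analysis of~\cite{Tian}, the loss $f_i$ is the same function of $\bm v_i$ in every round. The attention mechanism thus enters only through $f_i$, and neither analysis models the change of its inputs between rounds.

We give network states the inner product $\langle U,V\rangle=\frac1N\sum_i\bm u_i^\top\bm v_i$, with norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. For this inner product, $\nabla F(V)=(\nabla f_i(\bm v_i))_{i}$.

\subsection{The GATTA Iteration}
Let $\tilde{\mathbf A}$ be the aggregation matrix. Two linear maps act on the shared blocks and leave the personal blocks unchanged:
\begin{align*}
M&:\ \bm w_{i,g}\mapsto\sum\nolimits_j\tilde{\mathbf A}(i,j)\,\bm w_{j,g},\\
P&:\ \bm w_{i,g}\mapsto\frac1N\sum\nolimits_j\bm w_{j,g}.
\end{align*}
The map $P$ is an orthogonal projection. With learning rate $\eta>0$ and $T$ local steps, round $k=1,\dots,K$ of GATTA \cite[(6)--(9)]{Tian} reads
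\begin{equation}\label{eq:alg}
\begin{aligned}
V_{k,0}&=V^{(k-1)},\\
V_{k,t+1}&=V_{k,t}-\eta\, g_{k,t},\qquad 0\le t<T,\\
V^{(k)}&=MV_{k,T}.
\end{aligned}
\end{equation}
Here $g_{k,t}=\nabla F(V_{k,t})+\xi_{k,t}$ is the stochastic gradient and $\xi_{k,t}$ is its noise. The initial state is fixed and, as in~\cite{Tian}, all agents start with the same shared block. Thus $PV^{(0)}=V^{(0)}$, and we set $F_0=F(V^{(0)})$.

The reference point and reference gradient of round $k$ are
\begin{equation*}
Y_k=PV^{(k-1)},\qquad G_k=\nabla F(Y_k),\qquad 1\le k\le K+1.
\end{equation*}

\section{Theoretical Results}\label{sec:theory}
We work under Assumptions 1--5 of~\cite{Tian}, in the form in which they are used there.

\begin{assumption}[Spectral Gap]\label{a1}
$\tilde{\mathbf A}$ is symmetric and doubly stochastic, and the second largest modulus of its eigenvalues is $\rho<1$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
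Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased Gradients]\label{a3}
Given all earlier steps, the $N$ agents' components of $\xi_{k,t}$ are independent and have mean zero.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a4}
For each agent and each of its three blocks, the corresponding part of $\xi_{k,t}$ has expected squared Euclidean norm at most $\chi^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{a5}
$\E\|(I-P)G_k\|^2\le\kappa^2$ for all $k$. That is, at the reference points the gradients $\nabla_gf_i$ deviate from their average by at most $\kappa^2$ in mean square.
\end{assumption}

In~\cite{Tian}, smoothness is displayed as the quadratic upper bound, and the last two assumptions are displayed without squares. The proofs there use the Lipschitz and mean-square forms above, which are also those of~\cite{Li}, together with independent sampling. Our counterexample satisfies both versions.

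By Assumption~\ref{a2}, $\nabla F$ is $L$-Lipschitz. By Assumption~\ref{a1},
\begin{equation}\label{eq:MP}
PM=MP=P,\qquad \|M-P\|\le\rho .
\end{equation}
The numbers $\rho_{s,k-1}$ in \cite{Tian} equal $\rho^{k-s}$, so the network constants are
\begin{gather*}
A_K=\frac1K\sum_{k=1}^K\sum_{s<k}\rho^{2(k-s)},\quad
B_K=\frac1K\sum_{k=1}^K\Big(\sum_{s<k}\rho^{k-s}\Big)^2,\\
C_K=\max_{s<K}\sum_{k=s+1}^K\rho^{k-s}\sum_{l<k}\rho^{k-l},
\end{gather*}
where $s,l\ge1$ and $C_1=0$. Each is at most $\rho^2/(1-\rho)^2$. We abbreviate
\begin{equation*}
a=\eta TL,\qquad \nu^2=\chi^2/T,\qquad \theta=1-1/T.
\end{equation*}

Write $PV^{(k)}=(\tilde{\bm v}_i^{(k)})_i$. Stationarity is measured in~\cite{Tian} by
\begin{equation*}
S_k=\Big\|\frac1N\sum_i\nabla_{ns}f_i(\tilde{\bm v}_i^{(k)})\Big\|_2^2
+\Big\|\frac1N\sum_i\nabla_gf_i(\tilde{\bm v}_i^{(k)})\Big\|_2^2 .
\end{equation*}
The claim of \cite[Theorem~1]{Tian} is that
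\begin{equation}\label{eq:range}
a<\tfrac1{24},\qquad a\sqrt{C_K}<\tfrac1{32},\qquad 0<c<\tfrac12-8a^2
\end{equation}
imply
\begin{equation}\label{eq:printed}
\min_{k\in[K]}\E S_k\le\frac{F_0-F_*}{c\,\eta TK}+\Phi,
\end{equation}
where, in our abbreviations,
\begin{equation}\label{eq:Phi}
\begin{aligned}
c\,\Phi={}&a\Big(1+4a+\frac{1+6a}N\Big)\nu^2+\frac{4a\kappa^2}N\\
&+64a^2\big[A_K\nu^2+B_K(\kappa^2+a^2\nu^2)\big].
\end{aligned}
\end{equation}
We bound the larger quantity
\begin{equation*}
\Gamma=\frac1K\sum_{k=1}^{K+1}\E\|PG_k\|^2,
\end{equation*}
in which the personal gradients of different agents cannot cancel. Jensen's inequality gives $S_k\le\|PG_{k+1}\|^2$. Hence $\min_{k\in[K]}\E S_k\le\Gamma$, whether $[K]$ means $\{1,\dots,K\}$ or $\{0,\dots,K-1\}$.

The only error that we track is
\begin{equation*}
e_{k,t}=\nabla F(V_{k,t})-G_k .
\end{equation*}
For an array $X=(X_{k,t})$ of random states, define the round average and the trajectory norm by
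\begin{equation*}
\bar X_k=\frac1T\sum_{t=0}^{T-1}X_{k,t},\qquad
\tn{X}^2=\frac1{KT}\sum_{k=1}^K\sum_{t=0}^{T-1}\E\|X_{k,t}\|^2 .
\end{equation*}
The next two lemmas, both under Assumptions \ref{a1}--\ref{a5}, bound $\Gamma$ and $\tn e$ in terms of each other.

\begin{lemma}\label{l1}
If $a<1$, then
\begin{equation*}
\Gamma\le\frac{2(F_0-F_*)}{\eta TK}+\tn e^2+\frac a{1-a}\Big(2+\frac1N\Big)\nu^2 .
\end{equation*}
\end{lemma}

\begin{lemma}\label{l2}
If $a(1+\sqrt{C_K})\le\frac1{12}$, then
\begin{equation*}
\tn e^2\le a^2\Big[\Gamma+(\theta+6B_K)\kappa^2+\big(\tfrac92+3A_K\big)\nu^2\Big].
\end{equation*}
\end{lemma}

Appendix~A proves the lemmas. Substituting the second into the first gives the main result; the arithmetic for it and for its corollary is in Appendix~B.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold. If $a(1+\sqrt{C_K})\le\frac1{12}$, then
\begin{equation}\label{eq:main}
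\begin{aligned}
\frac{1-a^2}2\,\Gamma\le{}&\frac{F_0-F_*}{\eta TK}+a\Big(1+4a+\frac1N\Big)\nu^2\\
&+a^2\Big[\frac32A_K\nu^2+\Big(3B_K+\frac\theta2\Big)\kappa^2\Big].
\end{aligned}
\end{equation}
In particular, throughout the range \eqref{eq:range},
\begin{equation}\label{eq:corrected}
\min_{k\in[K]}\E S_k\le\Gamma\le\frac{F_0-F_*}{c\,\eta TK}+\Phi+\Psi,
\end{equation}
where
\begin{equation*}
\Psi=\frac{a^2\kappa^2}c\max\Big\{0,\ \frac\theta2-61B_K-\frac4{Na}\Big\}.
\end{equation*}
\end{theorem}

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a5} and \eqref{eq:range} hold.
\begin{enumerate}
\item The printed inequality \eqref{eq:printed} holds in each of the following cases: $N\le192$; more generally $Na\le8$; $\rho\ge0.13$ and $K\ge2$; $T=1$; $\kappa=0$.
\item On every network, the choice $\eta=m/\sqrt K$ with $m$ constant gives $\min_{k\in[K]}\E S_k=\mathcal O(1/\sqrt K)$.
\end{enumerate}
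\end{corollary}

The first case includes every network size in the experiments of~\cite{Tian}. In general $\Psi\le\theta a^2\kappa^2/(2c)$. The next theorem, proved in Appendix~C, shows that no proof can remove a term of this order.

\begin{theorem}\label{t2}
Let $T\ge2$, $\eta T<\frac1{24}$ and $0\le\rho<1$, and let $N$ be a multiple of $4$. There is an instance satisfying Assumptions \ref{a1}--\ref{a5} with this $\rho$, with $L=1$ and $\kappa=3$, and with every $\chi>0$, such that
\begin{equation*}
S_k\ge\theta a^2\kappa^2/72\qquad\text{for all }k\ge0,
\end{equation*}
while $F_0-F_*$ depends only on $\eta$ and $T$. Consequently \eqref{eq:printed} fails within the range \eqref{eq:range} when $N,K$ are large and $\rho,\chi$ are small.
\end{theorem}

\begin{remark}
For a numerical instance take $T=2$, $\eta=1/50$, $c=1/4$, $N=10^6$ and $\rho=\chi=10^{-3}$. Then $S_k=10^{-4}$ for every $k$, whereas $\Phi<10^{-5}$ for every $K$. The term is lost in step (a) of the proof of Lemma~6 in the supplement of~\cite{Tian}. That step gains a factor $1/N$ by treating the gradient drifts of different agents as orthogonal, but these drifts need not have mean zero.
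\end{remark}

\section{Conclusion}\label{sec:con}
The convergence of GATTA follows from a descent inequality for the projected state and one estimate of the gradient error along the trajectory. The argument recovers the rate of~\cite{Tian}, and it recovers the explicit bound apart from a necessary correction on large, well connected networks. Accounting for the change of the attention inputs between rounds would require a time-varying objective, which lies outside both the original theorem and ours.

\section*{Appendix}
\subsection{Proof of the Lemmas}
All second moments below are finite, by induction along \eqref{eq:alg} using Assumptions \ref{a2} and~\ref{a4}. We regard $G$ as an array that is constant in $t$, so that
\begin{equation*}
g=G+e+\xi .
\end{equation*}
By Assumption~\ref{a3}, fixed linear images of the noises of different steps are orthogonal in mean square. Moreover,
\begin{equation}\label{eq:noise}
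\begin{gathered}
\E\|\xi_{k,t}\|^2\le3\chi^2,\qquad \E\|(I-P)\xi_{k,t}\|^2\le\chi^2,\\
\E\|P\xi_{k,t}\|^2\le(2+1/N)\chi^2 .
\end{gathered}
\end{equation}
Indeed, there are three blocks, the projection $I-P$ annihilates the two personal ones, and $P$ averages $N$ independent centered vectors in the shared one.

\begin{proof}[Proof of Lemma~\ref{l1}]
Put $h_k=PG_k+P\bar e_k$ and $n_k=P\bar\xi_k$. Since $PM=P$, we have $Y_{k+1}=Y_k-\eta T(h_k+n_k)$. Therefore
\begin{align*}
&\frac2{\eta T}\,\E\big[F(Y_{k+1})-F(Y_k)\big]\\
&\overset{(a)}\le\E\Big[-2\langle PG_k,h_k\rangle+a\|h_k+n_k\|^2\Big]\\
&\overset{(b)}\le\E\Big[-2\langle PG_k,h_k\rangle+\|h_k\|^2+\frac a{1-a}\|n_k\|^2\Big]\\
&=\E\Big[-\|PG_k\|^2+\|P\bar e_k\|^2+\frac a{1-a}\|n_k\|^2\Big].
\end{align*}
Step (a) uses smoothness, $h_k=Ph_k$, and $\E\langle G_k,n_k\rangle=0$, which holds because $G_k$ is determined before round $k$. Step (b) is the convexity bound $\|h+n\|^2\le\|h\|^2/a+\|n\|^2/(1-a)$, so $h_k$ and $n_k$ may be correlated. For the last iterate, smoothness gives
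\begin{align*}
F_*&\le F(Y_{K+1}-\eta T\,PG_{K+1})\\
&\le F(Y_{K+1})-\frac{\eta T}2\|PG_{K+1}\|^2 .
\end{align*}
Sum the first display over $k\le K$, insert the second, and divide by $K$. The lemma follows, since $\frac1K\sum_k\E\|P\bar e_k\|^2\le\tn e^2$ by Jensen's inequality and $\E\|n_k\|^2\le(2+1/N)\nu^2$ by orthogonality and \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Let $D_k=V_{k,0}-Y_k$. Then $D_1=0$, and \eqref{eq:alg} and \eqref{eq:MP} give $D_{k+1}=(M-P)(D_k-\eta T\bar g_k)$. Hence
\begin{equation*}
V_{k,t}-Y_k=-\eta T\,(\cR g)_{k,t},
\end{equation*}
where $\cR=\cR_1+\cR_2$ is the linear map given by
\begin{equation*}
(\cR X)_{k,t}=\underbrace{\frac1T\sum_{r=0}^{t-1}X_{k,r}}_{(\cR_1X)_{k,t}}
+\underbrace{\sum_{s<k}(M-P)^{k-s}\bar X_s}_{(\cR_2X)_{k,t}} .
\end{equation*}
Smoothness and the triangle inequality yield the key estimate
\begin{equation}\label{eq:key}
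\tn e\le a\tn{\cR g}\le a\big(\tn{\cR e}+\tn{\cR G}+\tn{\cR\xi}\big).
\end{equation}
To bound the three terms, note that $M-P=(M-P)(I-P)$. So, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|(\cR_2X)_{k,t}\|^2\le\sum_{l<k}\rho^{k-l}\sum_{s<k}\rho^{k-s}\|(I-P)\bar X_s\|^2 .
\end{equation}

\emph{Error.} We have $\|(\cR_1e)_{k,t}\|^2\le\frac1T\sum_{r<T}\|e_{k,r}\|^2$. When \eqref{eq:cs} is summed over $k$, each index $s$ receives total weight at most $C_K$. Thus
\begin{equation*}
a\tn{\cR e}\le a(1+\sqrt{C_K})\tn e\le\tfrac1{12}\tn e .
\end{equation*}

\emph{Reference gradient.} Here $(\cR_1G)_{k,t}=(t/T)G_k$, and the mean of $(t/T)^2$ over $0\le t<T$ is at most $\theta/3$. Assumption~\ref{a5} gives $\tn G^2\le\Gamma+\kappa^2$ and, through \eqref{eq:cs}, $\tn{\cR_2G}^2\le B_K\kappa^2$. Thus
\begin{equation*}
\tn{\cR G}\le\sqrt{(\Gamma+\theta\kappa^2)/3}+\sqrt{B_K}\,\kappa .
\end{equation*}

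\emph{Noise.} Orthogonality and \eqref{eq:noise} give
\begin{equation*}
\E\|(\cR\xi)_{k,t}\|^2\le\Big(\frac{3t}T+\sum_{s<k}\rho^{2(k-s)}\Big)\nu^2,
\end{equation*}
and so $\tn{\cR\xi}^2\le(\frac32+A_K)\nu^2$.

With these bounds, \eqref{eq:key} becomes
\begin{equation*}
\frac{11}{12}\tn e\le a\bigg[\sqrt{\frac{\Gamma+\theta\kappa^2}3}+\sqrt{B_K}\,\kappa+\sqrt{\frac32+A_K}\;\nu\bigg].
\end{equation*}
Square both sides, and use the Cauchy--Schwarz inequality $(x+y+z)^2\le\frac56(3x^2+6y^2+3z^2)$ together with $\frac56<(\frac{11}{12})^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1} and Corollary~\ref{c1}}
\begin{proof}
Insert Lemma~\ref{l2} into Lemma~\ref{l1}, move $a^2\Gamma$ to the left, and divide by $2$. This gives \eqref{eq:main}, because for $a\le\frac1{12}$
\begin{equation*}
\frac a{1-a}+\frac94a^2\le a+4a^2,\qquad \frac a{2N(1-a)}\le\frac aN .
\end{equation*}
Under \eqref{eq:range} we have $a(1+\sqrt{C_K})<\frac1{24}+\frac1{32}<\frac1{12}$ and $c<(1-a^2)/2$. Each coefficient of $\nu^2$ in \eqref{eq:main} is at most its counterpart in \eqref{eq:Phi}. The coefficient of $\kappa^2$ in \eqref{eq:main} minus that in \eqref{eq:Phi} is $a^2(\frac\theta2-61B_K-\frac4{Na})$. This proves \eqref{eq:corrected}.

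For the corollary, $\Psi=0$ if $Na\le8$, if $B_K\ge\frac1{122}$, or if $\theta\kappa=0$. Since $a<\frac1{24}$, the first condition holds for $N\le192$. Since $B_K\ge\rho^2/2$ for $K\ge2$, the second holds when $K\ge2$ and $\rho\ge0.13$. Finally, $A_K$ and $B_K$ are bounded in $K$, so for $\eta=m/\sqrt K$ the right side of \eqref{eq:main} is $\mathcal O(1/\sqrt K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
\begin{proof}
Choose $\bm s,\bm u\in\{\pm1\}^N$ orthogonal to each other and to the all-ones vector $\bm 1$, and let
\begin{equation*}
\tilde{\mathbf A}=\frac1N\big(\bm1\bm1^\top+\rho\,\bm u\bm u^\top\big).
\end{equation*}
This matrix is symmetric and doubly stochastic, its eigenvalues are $1,\rho,0,\dots,0$, and $\tilde{\mathbf A}\bm s=\bm 0$.

The losses depend only on a scalar shared parameter $w$, and the gradients are exact. Put
\begin{equation*}
b_\pm=\frac1T\sum_{t=0}^{T-1}(1\pm\eta)^t,\qquad p(w)=\max\{-1,\min\{1,w\}\}.
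\end{equation*}
Then $0<b_-\le1\le b_+<2$. Also $b_+-b_-\ge\eta(T-1)=\theta a$, because $(1+\eta)^t-(1-\eta)^t\ge2t\eta$. According to the sign of $s_i$, agent $i$ has the loss $f_+$ or $f_-$ defined by $f_\pm(0)=0$ and
\begin{equation*}
f_\pm'(w)=\pm\big(b_\pm+p(w)\big)+w-p(w).
\end{equation*}
These derivatives are continuous, with slope $\pm1$ on $[-1,1]$ and slope $1$ outside. So they are $1$-Lipschitz, and both losses are bounded below. Half of the agents have each loss, so $F_0-F_*$ depends only on $\eta$ and $T$. At any $w$, each derivative differs from the average of the two by $|(b_++b_-)/2+p(w)|\le3$. All the assumptions therefore hold.

Start every agent at $w=0$. By induction, the local iterates for $f_\pm$ are
\begin{equation*}
w_t=\mp\eta\, b_\pm\sum_{r=0}^{t-1}(1\mp\eta)^r,\qquad 0\le t\le T,
\end{equation*}
since these points satisfy $|w_t|\le ab_+b_-<1$. After $T$ steps the vector of shared parameters is $-ab_+b_-\bm s$, which $\tilde{\mathbf A}$ maps to $\bm0$. Every round thus returns to the initial state. As $\theta\ge\frac12$,
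\begin{equation*}
S_k=\Big(\frac{b_+-b_-}2\Big)^2\ge\frac{\theta^2a^2}4\ge\frac{\theta a^2}8=\frac{\theta a^2\kappa^2}{72}.
\end{equation*}

Now fix $\eta$, $T$ and $c\in(0,\frac12-8a^2)$. For $\rho\le\frac13$ we have $\sqrt{C_K}\le\frac12$, so \eqref{eq:range} holds. As $N,K\to\infty$ and $\rho,\chi\to0$, the right side of \eqref{eq:printed} tends to zero, while the left side is a fixed positive number.
\end{proof}

\end{document}
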